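# Range Drives the Disentangling of Shallow Nonlinear Mixtures in Strongly Regularised Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can nonnegativity and energy efficiency lead a network to the variables behind nonlinearly mixed data? Existing exact criteria concern linear networks and linear mixtures. We study ReLU recurrent networks of unrestricted width that hold each datapoint exactly in persistent activity, paying for their activity and weights. The data come from a one-hidden-layer ReLU generator, driven by $k$ arbitrarily dependent sources that fill a bounded connected region. We assume that some linear decoder of the sources exists, and that the generator satisfies a rigidity condition, which holds when its creases cross sufficiently. As the penalty $\lambda$ on recurrent weights grows, we prove that the least energy is $k\lambda+(\Phi_*+o(1))\lambda^{1/3}$, with $\Phi_*$ given by an explicit variational problem. Every near-optimal network undoes the nonlinear mixing, up to a vanishing fraction of its activity. Apart from a boundary case, a family of inequalities on the range of the sources then decides whether its neurons modularise. For a class of wide random generators, with high probability, a range containing all its corners suffices, however dependent the sources are.

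## 1 Introduction

Neurons rarely receive meaningful variables directly. They receive signals that depend nonlinearly on many variables at once. A theory of why neurons are tuned to single variables must therefore explain how the variables are extracted, as well as why they end up in separate neurons.

Whittington et al. (2023) proposed that nonnegativity and energy efficiency are responsible. Dorrell et al. (2025) made this exact for a linear autoencoder that is handed the sources: the optimal code is modular when the range of the sources is sufficiently rectangular, whether or not they are independent. Dorrell et al. (2026) extended the criterion to linear mixtures. Simulations in the 2025 paper suggest that the principle survives in nonlinear networks and for nonlinearly mixed data, and a theory of those settings is left open there. The obstacle is serious, since nonlinear mixtures cannot in general be unmixed even when the sources are independent (Hyvärinen and Pajunen, 1999; Locatello et al., 2019).

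We give such a theory for working memory in ReLU recurrent networks. The data come from a rigid one-hidden-layer generator whose sources admit a linear decoder. Storage is exact, and we take the limit of a large recurrent weight penalty, the regime in which Dorrell et al. (2025) analyse linear recurrent networks. The network has no bottleneck, no prescribed decoder architecture, no knowledge of the number of sources, and no loss term that rewards independence. Energy minimisation nevertheless fixes, in turn:

1. the dimension of the memory, which is the number of sources;
2. its coordinates, which are affine in the true sources;
3. the tuning of single neurons, which is modular or mixed according to a range criterion.

The criterion is that of the linear theory, plus a computable correction that tends to zero for our wide random generators. Appendix A discusses related work.

## 2 Modularisation in Biologically Inspired Recurrent Autoencoders

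### 2.1 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $[t]_+=\max(t,0)$.

**Sources.** Let $s\in\mathbb R^k$, $k\ge2$, have any distribution whose support $S$, the *range*, is the closure of a bounded connected open set with Lipschitz boundary. The range may have holes or missing corners. We write $\langle\cdot\rangle$ for expectation, $\bar s=s-\langle s\rangle$ and $\Sigma=\langle\bar s\bar s^\top\rangle$.

**Data.** The network sees only

$$x(s)=x_0+J_0s+\sum_{i=1}^m v_i[\ell_i(s)]_+,\qquad \ell_i(s)=g_i\cdot s+\gamma_i.\tag{1}$$

The vectors $v_i$ are nonzero and the $g_i$ span $\mathbb R^k$. The *creases* $H_i=\{\ell_i=0\}$ are distinct hyperplanes meeting the interior of $S$. Hidden units that never switch off are absorbed into $x_0$ and $J_0$. We call a function *shallow* if it is affine plus finitely many rectified terms of this kind. Two assumptions are in force throughout.

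**(A) Linear access.** There is a matrix $E$ such that $Ex(s)-s$ is constant on $S$. Let $E_0$ be the one of least norm, and let $K=E_0E_0^\top$.

**(B) Rigidity.** Call an injective map $\xi:S\to\mathbb R^k$ a *shallow chart* if it is an affine function of $x(s)$, and $x(s)$ is a shallow function of $\xi(s)$. Every shallow chart is affine in $s$.

Assumption (A) holds, for example, if the columns of $J_0$ and the $v_i$ are linearly independent. It does not reveal which directions of the data carry the sources, and it survives any invertible linear map of the data. If (B) fails, the same data have a second shallow description, with sources nonlinearly related to the first. Rigidity is easy to check.

**Proposition 2.1.** *Assume (A), and that no three creases share a $(k-2)$-dimensional affine subspace. Suppose there is a convex open set $O\subset S$ such that, for each $j$, the normals of the other creases meeting $H_j$ inside $O$ span $\mathbb R^k$. Then (B) holds.*

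For two sources, three creases that bound a triangle in the interior of $S$ already form a rigid generator.

**Network.** A network of any finite width is *feasible* if it loads, holds and reports every datapoint. That is, for all $s\in S$,

$$z(s)=[W_{\rm in}x(s)+b_{\rm in}]_+,\quad z(s)=[Wz(s)+b_{\rm rec}]_+,\quad x(s)=W_{\rm out}z(s)+b_{\rm out}.\tag{2}$$

Its energy is

$$\mathcal L_\lambda=\langle|z|^2\rangle+\mu\big(|W_{\rm in}|^2+|W_{\rm out}|^2\big)+\lambda|W|^2.\tag{3}$$

We fix $\mu>0$ and let $\lambda\to\infty$. A family of feasible networks is *near-optimal* if its energy is within $o(\lambda^{1/3})$ of the infimum over feasible networks of all widths. Its own width may grow arbitrarily fast.

### 2.2 Intuition for Why Energy Undoes the Mixing

Each dimension held in memory costs at least one unit of $|W|^2$. A linear network must hold the whole linear span of the data, which can have $k+m$ dimensions. A nonlinear network can hold only $k$ coordinates, and rebuild the data using weakly driven helper neurons.

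Give the memory neurons amplitude $a$ and the helpers amplitude $a'$. Beyond $k\lambda$, the energy is roughly

$$a^2+\lambda(a'/a)^2+(1/a')^2.$$

The terms pay for activity, for driving the helpers, and for reading them out. They balance at $a\sim\lambda^{1/6}$ and $a'\sim\lambda^{-1/6}$, where each is of order $\lambda^{1/3}$.

On this budget, a signal passed through two helpers in succession is too faint to read. The decoder is thus effectively shallow, although nothing in the architecture says so. A shallow decoder can only produce straight creases, so by rigidity the memory must use coordinates affine in $s$. What remains is the cost of keeping an affine code nonnegative, and that depends on the range.

### 2.3 Precise Conditions for Modularising Nonlinear Mixtures

Proofs are in Appendices B to D. An *affine code* is a map $y(s)=B\bar s+\beta$, with any number of neurons, that is nonnegative on $S$ and has $Q=B^\top B$ invertible. Define

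$$\Phi(y)=\langle|y|^2\rangle+\mu\operatorname{tr}(QK)+\mathcal B(Q),\qquad \mathcal B(Q)=\sqrt{3\mu}\,\sum_{i=1}^m|v_i|\sqrt{g_i^\top Q^{-1}g_i}.\tag{4}$$

The term $\mathcal B$ is the price of rebuilding the creases. Let $\Phi_*$ be the infimum of $\Phi$ over affine codes.

**Theorem 2.2 (Unmixing).** *Under (A) and (B), as $\lambda\to\infty$,*

$$\inf\mathcal L_\lambda=k\lambda+(\Phi_*+o(1))\lambda^{1/3}.$$

*In every near-optimal family, $W$ is within $O(\lambda^{-1/3})$ of an orthogonal projector of rank $k$. Moreover, there are affine codes $y_\lambda$ on the same neurons with*

$$\sup_{s\in S}\big|\lambda^{-1/6}z_\lambda(s)-y_\lambda(s)\big|\to0,\qquad \Phi(y_\lambda)\to\Phi_*.$$

A code, affine or not, is *modular* if each neuron depends on at most one source. A family of networks *modularises* if the uniform distance from $\lambda^{-1/6}z_\lambda$ to the set of modular codes tends to zero. It *mixes* if this distance has a positive lower limit.

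The least bias that keeps $w\cdot\bar s$ nonnegative is

$$b(w)=-\min_{s\in S}w\cdot\bar s.$$

Put $c_j=\min\{b(e_j),b(-e_j)\}$, where $e_j$ is the $j$th coordinate vector. The cheapest modular affine code with a given diagonal $Q$ costs

$$\Psi(Q)=\sum_jc_j^2Q_{jj}+\operatorname{tr}\big(Q(\Sigma+\mu K)\big)+\mathcal B(Q).$$

This function has a unique minimiser $Q_*$ among positive diagonal matrices. Define

$$\Gamma=\frac{\sqrt{3\mu}}2\sum_i|v_i|\frac{Q_*^{-1}g_ig_i^\top Q_*^{-1}}{\sqrt{g_i^\top Q_*^{-1}g_i}}-\mu K,\qquad F=\Gamma-\Sigma.\tag{5}$$

Stationarity of $Q_*$ gives $F_{jj}=c_j^2$.

**Theorem 2.3 (Range criterion).** *Assume (A) and (B).*

1. *Suppose $b(w)^2>w^\top Fw$ for every $w$ with at least two nonzero entries. Then every near-optimal family modularises. The approximating modular codes can be taken affine with $Q\to Q_*$, so every source is encoded.*
2. *Suppose $b(w)^2<w^\top Fw$ for some $w$. Then every near-optimal family mixes.*

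When $F$ is positive definite, the test asks whether the convex hull of the centred range contains the ellipsoid $\{u:u^\top F^{-1}u\le1\}$. The matrix $F^{\rm lin}$ of Dorrell et al. (2025) has diagonal entries $c_j^2$ and off-diagonal entries $-\Sigma_{jl}$. The nonlinearity of both the data and the network therefore enters only through the off-diagonal entries of $\Gamma$.

### 2.4 Ranges That Contain Their Corners

Suppose the convex hull of $S$ is a box $\prod_j[s_j^-,s_j^+]$, so that every combination of extreme values occurs. For $j\ne l$, let $\delta_{jl}$ be the least of the four numbers $\langle t_jt_l\rangle$, where $t_j$ is either $s_j-s_j^-$ or $s_j^+-s_j$, and likewise for $t_l$. Since $S$ has interior, $\delta_{jl}>0$.

**Corollary 2.4.** *Assume (A) and (B). If the convex hull of $S$ is a box and $|\Gamma_{jl}|<\delta_{jl}$ for all $j\ne l$, then every near-optimal family modularises.*

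Statistical dependence can shrink the margins $\delta_{jl}$, but cannot remove them.

## 3 Modularisation of Random Nonlinear Mixtures

A wide random generator favours no oblique direction, so its correction is small. Consider

$$x(s)=V\begin{pmatrix}Gs\\ \big([g_i\cdot(s-o_i)]_+\big)_{i=1}^m\end{pmatrix}.\tag{6}$$

Here $G\in\mathbb R^{m\times k}$ and the $g_i$ have standard Gaussian entries. The $o_i$ are uniform in a fixed closed ball in the interior of $S$. All of these are independent. The output layer $V$ is any deterministic matrix with $2m$ columns, full column rank, and singular values in $[1/\kappa,\kappa]$.

**Theorem 3.1.** *Fix the source distribution, $\mu$ and $\kappa$. With probability tending to one as $m\to\infty$, the generator (6) satisfies (A) and (B), and the following hold as $\lambda\to\infty$.*

1. *If the convex hull of $S$ is a box, every near-optimal family modularises.*
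2. *If $b(w)^2<w^\top F^{\rm lin}w$ for some $w$, every near-optimal family mixes.*

In this setting, three trends that Dorrell et al. (2025) observed in simulation become theorems. Correlating the sources within a rectangular range preserves modularity. So does cutting a hole in the middle of the range. Cutting off enough of a corner to reverse one of the linear inequalities destroys it.

## 4 Discussion

For rigid shallow mixtures with linear access, the energy of a strongly regularised memory selects the latent dimension, the latent coordinates and the single-neuron basis.

**Limitations and future work.** The results concern near-optimal networks with exact reconstruction as $\lambda\to\infty$. We give no rate for modularisation, do not analyse learning, and leave the boundary case of Theorem 2.3 undecided.

Connected, full-dimensional ranges also matter. Take $x=s$ on $S=\{-1,1\}\times[-1,1]$. Both sources are shallow functions of the single coordinate $2s_1+s_2$, so the construction of Appendix B.1 has energy $\lambda+O(\lambda^{1/3})$. In an exactly modular network, changing $s_1$ or $s_2$ gives two orthogonal state differences $d$. Each satisfies $|Wd|\ge|d|$, so the energy is at least $2\lambda$. A discrete source can therefore cause mixing despite range independence.

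**Mixed selectivity.** Once a crease is oblique, the data are not a sum of functions of single sources, so some neurons must be mixed. In case 1 of Theorem 2.3, our near-optimal construction has $k$ pure memory neurons and $2m$ nonlinearly tuned helpers. The helpers carry a fraction of order $\lambda^{-2/3}$ of the activity energy, but almost all of the readout weight. Faint mixed neurons can thus be essential to a code that looks modular.

**Which mixtures?** No such theorem can cover all generators with two hidden layers. Let $\pi$ be a piecewise affine homeomorphism of a box onto itself, and let $x=(s,\pi(s))$. Both $s$ and $\pi(s)$ are then linearly accessible and range independent. For $k\le3$, either one generates $x$ through two hidden layers, since $\lceil\log_2(k+1)\rceil$ hidden layers represent every continuous piecewise affine function on $\mathbb R^k$ (Arora et al., 2018). The data cannot say which is the true source.

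## A Related Works

**Neuroscience.** The closest results are those of Dorrell et al. (2025, 2026). The energy (3) and the form of the range inequalities come from the first paper, which also bounds the recurrent weight energy of a linear network by its dimension. The second treats linear mixtures through convexity in a Gram matrix, building on Sengupta et al. (2018). Appendix C uses that idea. Our main contribution is the reduction of a nonlinear recurrent problem to such a problem, including the exact crease cost $\mathcal B$. Qian and Pehlevan (2026) study weight-efficient and activity-efficient memory in recurrent networks.

**Nonlinear identifiability.** Wang and Jordan (2021) and Roth et al. (2023) proposed independent support as a goal for disentangling. Ahuja et al. (2023) prove identifiability from it for polynomial generators with full column rank, a condition that implies (A). Their learner is constrained to have the correct latent dimension, a polynomial decoder of the correct degree, and latents with independent support. We follow their order of argument, first affine recovery and then axes, but derive the analogues of all three constraints from the energy. Kivva et al. (2022) treat more general piecewise affine generators under Gaussian mixture priors. Nelson et al. (2026) combine regular decoders with independent component analysis.

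**Weight norms and creases.** Jacot (2023) expands the weight cost of very deep feedforward networks into a rank term and a regularity correction, which resembles the expansion in Theorem 2.2. Measures on hyperplanes are a standard description of shallow networks (Ongie et al., 2020). The flatness of their singular sets is due to E and Wojtowytsch (2022). Rolnick and Kording (2020) use the bending of creases to identify network parameters from known inputs.

## B Nonlinear Recurrent Autoencoder Theory

We prove Theorem 2.2 by a construction and a matching lower bound.

Put $\varepsilon=\lambda^{-1/3}$. Multiply $z$, $W_{\rm in}$, $b_{\rm in}$ and $b_{\rm rec}$ by $\sqrt\varepsilon$, keeping their names, and set $R=\sqrt\varepsilon\,W_{\rm out}$. The first two equations of (2) are unchanged. The third becomes $x=\varepsilon^{-1}Rz+b_{\rm out}$, and the excess energy is

$$\mathcal E:=\varepsilon(\mathcal L_\lambda-k\lambda)=\langle|z|^2\rangle+\mu|W_{\rm in}|^2+\mu|R|^2+\varepsilon^{-2}\big(|W|^2-k\big).\tag{7}$$

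### B.1 A Network That Attains the Bound

**Lemma B.1.** *For every affine code $y$ there are feasible networks with $\mathcal E\to\Phi(y)$.*

*Proof.* To the neurons of $y$ add a pair $z_i^\pm=\varepsilon\alpha_i[\pm\ell_i(s)]_+$ for each crease, with $\alpha_i>0$. The state is the rectification of an affine function of $s$. Its slope $\hat B$ stacks $B$ and the rows $\pm\varepsilon\alpha_ig_i^\top$.

Let $X=\sum_i\alpha_i^2g_ig_i^\top$ and $Q'=Q+\varepsilon^2X/2$. Define a matrix $C$ by

$$Cz=Q'^{-1}\Big(B^\top y+\frac\varepsilon2\sum_i\alpha_ig_i(z_i^+-z_i^-)\Big).$$

Since $z_i^+-z_i^-=\varepsilon\alpha_i\ell_i$, the difference $Cz(s)-s$ is constant. Hence $W=\hat BC$ and $W_{\rm in}=\hat BE_0$, with suitable biases, load and hold the state. We have $\hat B^\top\hat B=Q+2\varepsilon^2X$ and $CC^\top=Q'^{-1}$, so

$$|W|^2=k+\tfrac32\varepsilon^2\operatorname{tr}(XQ'^{-1}),\qquad |W_{\rm in}|^2\to\operatorname{tr}(QK).$$

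For the readout, write $[\ell_i]_+=\ell_i/2+(z_i^++z_i^-)/(2\varepsilon\alpha_i)$, and read all affine terms through $C$. This gives $|R|^2\to\sum_i|v_i|^2/(2\alpha_i^2)$. Crease $i$ therefore contributes

$$\tfrac32\alpha_i^2\,g_i^\top Q^{-1}g_i+\frac{\mu|v_i|^2}{2\alpha_i^2}$$

to the limit of (7). Minimising over $\alpha_i$ gives the $i$th term of $\mathcal B(Q)$. Finally, $\langle|z|^2\rangle\to\langle|y|^2\rangle$. ∎

### B.2 No Network Does Better

**Lemma B.2.** *Take a sequence of feasible networks with $\varepsilon\to0$ and $\mathcal E$ bounded above. Then $W$ is within $O(\varepsilon)$ of a rank-$k$ orthogonal projector. Along a subsequence, there are affine codes $y$ with*

$$\sup_S|z-y|\to0,\qquad\liminf\big(\mathcal E-\Phi(y)\big)\ge0.$$

The proof has six steps. We pass to subsequences freely. Constants in $O(\cdot)$ depend on neither the width nor $s$.

Call an interior point of $S$ *regular* if $x$, and each $z$ in the sequence, is affine in some neighbourhood of it. Almost every point is regular. Interior points of $S$ are joined by interior paths of bounded length. A gradient bound at regular points therefore bounds the oscillation of a continuous piecewise affine function on $S$.

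#### B.2.1 The recurrent weights are almost a projector

Let $a(s)=Wz(s)+b_{\rm rec}$ and $J(s)=\nabla x(s)$. At a regular point, let $D(s)$ be the diagonal matrix indicating the neurons with $z_n(s)>0$. The other neurons vanish near $s$, so

$$\nabla z=D\nabla a=DW\nabla z=DW_{\rm in}J.\tag{8}$$

By (A), $E_0J=I$. Since $J=\varepsilon^{-1}R\nabla z$, the matrix $\nabla z$ has rank $k$. Let $P(s)$ be the orthogonal projector onto its range. Then $DP=P$ and $DWP=P$, so $\operatorname{tr}(PW)=\operatorname{tr}(PDWP)=k$. Consequently

$$|W-P(s)|^2=|W|^2-k\quad\text{at every regular point.}\tag{9}$$

All four terms of (7) are thus nonnegative, and hence bounded. In particular $|W-P(s)|=O(\varepsilon)$, which is the first claim. Also $\nabla z=O(1)$ by (8).

Fix a regular point $s_0$. Write $P_0=P(s_0)=UU^\top$, where $U$ has $k$ orthonormal columns, and put $\Delta=W-P_0$. From (9) and $(I-D)P=0$,

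$$|\Delta|,\quad|P(s)-P_0|,\quad|(I-D(s))W|,\quad|(I-D(s))U|\quad\text{are all }O(\varepsilon).\tag{10}$$

#### B.2.2 The memory coordinates converge to a chart

Define $\xi_\varepsilon(s)=U^\top(z(s)-z(s_0))$. Since $(I-P_0)\nabla z=(P(s)-P_0)\nabla z=O(\varepsilon)$,

$$z(s)=z(s_0)+U\xi_\varepsilon(s)+O(\varepsilon).\tag{11}$$

By (8) and (10), $\nabla\xi_\varepsilon=U^\top W_{\rm in}J+O(\varepsilon)$. The bounded matrices $U^\top W_{\rm in}$ have a fixed size, so we may assume they converge to some $E$. Then $\xi_\varepsilon$ converges uniformly to

$$\xi(s)=E\big(x(s)-x(s_0)\big),$$

and the gradients converge uniformly at regular points.

Put $\eta(s)=\Delta(I-P_0)(z(s)-z(s_0))$, and let $\Delta_n$ be row $n$ of $\Delta$. Then

$$a(s)=a(s_0)+WU\xi_\varepsilon(s)+\eta(s),\qquad|\eta_n|=O(\varepsilon|\Delta_n|),\qquad|\eta|,|\nabla\eta|=O(\varepsilon^2).\tag{12}$$

Set $T_\varepsilon(s)=\varepsilon^{-1}RD(s)WU$. By (8), (10) and (12),

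$$J(s)=T_\varepsilon(s)\nabla\xi_\varepsilon(s)+O(\varepsilon),\qquad T_\varepsilon(s)-T_\varepsilon(s_0)=O(1).\tag{13}$$

*The matrices $T_\varepsilon$ are bounded.* Otherwise we may assume that $d\ge1$ singular values of $T_\varepsilon(s_0)$ diverge, that the others stay bounded, and that the singular vectors converge. By (13), $T_\varepsilon(s_0)\nabla\xi_\varepsilon(s)$ is bounded. Hence $\nabla\xi(s)$ has a kernel of dimension at least $d$.

Let $\Pi_\varepsilon\to\Pi$ be the projectors that remove the $d$ diverging left singular directions. The matrices $\Pi_\varepsilon T_\varepsilon(s)$ are bounded, so (13) shows that $\Pi J(s)$ vanishes on that kernel. As $J(s)$ is injective and $\ker\Pi$ has dimension $d$, the range of $J(s)$ contains $\ker\Pi$.

Any $t\in\ker\Pi$ therefore satisfies $t=J(s)E_0t$ at every regular point. Comparing the two sides of crease $i$ gives $g_i\cdot E_0t=0$. The $g_i$ span $\mathbb R^k$, so $t=0$, a contradiction.

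*The map $\xi$ is injective.* For regular $s,s'$ we have $z(s)-z(s')=\bar D(a(s)-a(s'))$. Here $\bar D$ is diagonal with entries in $[0,1]$, equal to 1 for neurons active at both points. By (10), $\varepsilon^{-1}R\bar DWU=T_\varepsilon(s)+O(1)$, which is bounded. Using (12) and taking the limit gives

$$|x(s)-x(s')|\le\text{const}\cdot|\xi(s)-\xi(s')|.$$

This extends to all of $S$ by continuity. By (A), $\xi$ is bi-Lipschitz.

It follows that $Z=\xi(\operatorname{int}S)$ is connected, and open by invariance of domain. By (13), $T_\varepsilon(s)$ converges to $T(s)=J(s)\nabla\xi(s)^{-1}$. This is the gradient of the piecewise affine decoder $x\circ\xi^{-1}$ at $\xi(s)$.

#### B.2.3 A budget and a balance law

Let $u_n$, $f_n$ and $U_n$ be the rows of $WU$, $\Delta^\top U$ and $U$. Let $r_n$ be column $n$ of $R$. Thus $u_n$ is the drive that neuron $n$ receives from the memory, $U_n+f_n$ is its feedback to the memory, and $r_n$ is its readout.

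Since $D(s_0)WU=U$, we have $U_n=u_n$ for neurons active at $s_0$, and $U_n=0$ for the others. Also $\Delta U=(I-D(s_0))WU$ and $U^\top\Delta U=0$. Splitting $\Delta$ into orthogonal blocks gives the budget

$$|W|^2-k=|\Delta|^2\ge\sum_{n\text{ silent at }s_0}|u_n|^2+\sum_n|f_n|^2.\tag{14}$$

Next, $U^\top\Delta\nabla z=U^\top(\nabla a-\nabla z)$. With (8) this reads

$$\big[U^\top\Delta D-U^\top(I-D)\big]\nabla a=0.$$

The bracket is $O(\varepsilon)$, and $\nabla a=WU\nabla\xi_\varepsilon+O(\varepsilon^2)$. Multiply by $(\nabla\xi_\varepsilon)^{-1}$, which is bounded for small $\varepsilon$, and take the trace. Since $U^\top WU=I$, we obtain

$$\sum_nD_{nn}(s)\,(f_n+U_n)\cdot u_n=k+O(\varepsilon^3).\tag{15}$$

So the feedback from neurons that switch between two points must cancel.

#### B.2.4 The limiting decoder is shallow

Discard the neurons with $|u_n|\le\sqrt\varepsilon\,|\Delta_n|$. They have $\sum|u_n|^2=O(\varepsilon^3)$. By Cauchy–Schwarz, they contribute $o(1)$ to $T_\varepsilon$ and $o(\varepsilon^2)$ to (15).

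To each remaining neuron attach the affine function

$$h_n(\zeta)=\frac{a_n(s_0)+u_n\cdot\zeta}{|u_n|}.$$

By (12), there is $\theta_\varepsilon\to0$, independent of $n$ and $s$, such that neuron $n$ is active when $h_n(\xi(s))>\theta_\varepsilon$ and silent when $h_n(\xi(s))<-\theta_\varepsilon$.

Let $\mathcal H$ be the set of affine functions with unit gradient that take both signs on $Z$. It is an open subset of $\mathbb S^{k-1}\times\mathbb R$. Define six measures on $\mathcal H$ by placing the following masses at each $h_n\in\mathcal H$.

| Measure | Mass of neuron $n$ |
|---|---|
| $\nu_\varepsilon$ | $\varepsilon^{-2}\lvert u_n\rvert^2$ |
| $\nu^0_\varepsilon$ | $\varepsilon^{-2}\lvert u_n\rvert^2D_{nn}(s_0)$ |
| $\sigma_\varepsilon$ | $\varepsilon^{-2}\lvert f_n\rvert^2$ |
| $\rho_\varepsilon$ | $\lvert r_n\rvert^2$ |
| $M_\varepsilon$ | $\varepsilon^{-1}r_nu_n^\top$ |
| $Y_\varepsilon$ | $\varepsilon^{-2}f_n\cdot u_n$ |

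The measures $\sigma_\varepsilon$ and $\rho_\varepsilon$ have bounded mass. The measures $\nu_\varepsilon$ are locally bounded. Indeed, any $h\in\mathcal H$ is negative at $\xi(s)$ for some regular $s$. For small $\varepsilon$, all neurons in a neighbourhood of $h$ are then silent at $s$, and (10) bounds their mass. Cauchy–Schwarz gives local bounds on $M_\varepsilon$ and $Y_\varepsilon$.

We may therefore assume that all six converge against compactly supported continuous functions, and we drop the subscript for the limits. Cauchy–Schwarz passes to the limit: for compact $\mathcal A\subset\mathcal H$,

$$|M(\mathcal A)|^2\le\rho(\mathcal A)\nu(\mathcal A),\qquad|Y(\mathcal A)|^2\le\sigma(\mathcal A)\nu(\mathcal A).\tag{16}$$

In particular, $M$ and $Y$ vanish on $\nu$-null sets, as does $\nu^0\le\nu$.

By Fubini's theorem, almost every $\zeta\in Z$ is the image of a regular point and has $\nu\{h:h(\zeta)=0\}=0$. Take two such points $\zeta=\xi(s)$ and $\zeta'=\xi(s')$, joined by a segment in $Z$. The function

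$$\chi(h)=\mathbf 1[h(\zeta')>0]-\mathbf 1[h(\zeta)>0]$$

has compact support in $\mathcal H$ and is continuous outside a $\nu$-null set. We have $D_{nn}(s')-D_{nn}(s)=\chi(h_n)$ unless $|h_n|\le\theta_\varepsilon$ at $\zeta$ or at $\zeta'$. For small $\varepsilon$ these exceptions lie in $\mathcal H$, and their $\nu_\varepsilon$-mass tends to zero. They are negligible by Cauchy–Schwarz. The definition of $T_\varepsilon$ and equation (15) therefore give

$$T(s')-T(s)=\int\chi\,dM,\qquad0=\int\chi\,d(Y+\nu^0).$$

Now fix $h\in\mathcal H$, with zero set $H$. Again by Fubini, at almost every point of $H\cap Z$, the functions other than $\pm h$ that vanish there form a $\nu$-null set. Let $\zeta$ and $\zeta'$ approach such a point from the sides $h<0$ and $h>0$. Dominated convergence gives

$$\text{jump of }T\text{ across }H=M\{h\}-M\{-h\},\tag{17}$$

$$(Y+\nu^0)\{h\}=(Y+\nu^0)\{-h\}.\tag{18}$$

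The jump in (17) is the same almost everywhere on $H\cap Z$. Since $x\circ\xi^{-1}$ is continuous, the jump has the form $v_H\nabla h^\top$. The kinks of $x\circ\xi^{-1}$ lie in finitely many hyperplanes. Subtracting $v_H[h]_+$ for each of them leaves a piecewise affine function with no gradient jumps, which is affine because $Z$ is connected.

Hence $\xi$ is a shallow chart. By (B), $\xi(s)=A(s-s_0)$ for an invertible matrix $A$. Put $Q=A^\top A$.

#### B.2.5 The weight losses

Fix a crease $i$. Choose $h\in\mathcal H$ vanishing on its image, with $h(0)>0$. This is possible because $\xi(s_0)=0$ and $s_0$ lies on no crease. Write

$$\nu_+=\nu\{h\},\quad\nu_-=\nu\{-h\},\quad\sigma_i=\sigma\{h,-h\},\quad\rho_i=\rho\{h,-h\}.$$

The jump of $T$ across this crease is $\pm v_ig_i^\top A^{-1}$. By (16), (17) and Cauchy–Schwarz,

$$|v_i|^2\,g_i^\top Q^{-1}g_i\le\rho_i(\nu_++\nu_-).\tag{19}$$

In particular $\nu_++\nu_->0$.

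For small $\varepsilon$, neurons near $h$ are active at $s_0$ and neurons near $-h$ are silent there. So $\nu^0\{h\}=\nu_+$ and $\nu^0\{-h\}=0$. Equation (18) becomes $\nu_+=Y\{-h\}-Y\{h\}$, and (16) gives $\nu_+^2\le\sigma_i(\nu_++\nu_-)$. Therefore

$$\nu_-+\sigma_i\ge\frac{\nu_+^2+\nu_+\nu_-+\nu_-^2}{\nu_++\nu_-}\ge\frac34(\nu_++\nu_-).$$

Combining this with (19) and the inequality of arithmetic and geometric means,

$$\nu_-+\sigma_i+\mu\rho_i\ge\sqrt{3\mu}\,|v_i|\sqrt{g_i^\top Q^{-1}g_i}.$$

By (14), $\varepsilon^{-2}(|W|^2-k)+\mu|R|^2$ is at least the total mass of the positive measure $\nu_\varepsilon-\nu^0_\varepsilon+\sigma_\varepsilon+\mu\rho_\varepsilon$. Total mass is lower semicontinuous, and different creases use different atoms. Hence

$$\liminf\big[\varepsilon^{-2}(|W|^2-k)+\mu|R|^2\big]\ge\mathcal B(Q).\tag{20}$$

For the input weights, $E$ agrees with $AE_0$ on the span of the differences $x(s)-x(s_0)$. By minimality, $E_0$ vanishes on the orthogonal complement of that span. So

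$$\liminf|W_{\rm in}|^2\ge|E|^2\ge|AE_0|^2=\operatorname{tr}(QK).\tag{21}$$

#### B.2.6 The activity loss

Let $B=UA$, so that $B^\top B=Q$, and let $w_n$ be its rows. By (11), the affine map $\tilde y(s)=z(s_0)+B(s-s_0)$ satisfies $\sup_S|z-\tilde y|\to0$.

It remains to restore nonnegativity, uniformly in the width. Put $\tau_n=[-\min_S\tilde y_n]_+$, and let $\mathcal N$ be a finite $\delta$-net of $S$. Since $z_n\ge0$,

$$\tau_n\le\delta|w_n|+\max_{s\in\mathcal N}|z_n(s)-\tilde y_n(s)|.$$

Therefore

$$|\tau|\le\delta|A|+\sqrt{\#\mathcal N}\,\sup_S|z-\tilde y|.$$

As $\delta$ is arbitrary, $|\tau|\to0$. Thus $y=\tilde y+\tau$ is an affine code with $\sup_S|z-y|\to0$, and $\langle|z|^2\rangle-\langle|y|^2\rangle\to0$. Adding (20) and (21) proves Lemma B.2. ∎

### B.3 Combining the Two Bounds

For a near-optimal family, Lemma B.1 gives $\limsup\mathcal E\le\Phi_*$. By Lemma B.2, every subsequence has a further subsequence along which $\sup_S|z-y|\to0$ and

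$$\Phi_*\le\Phi(y)\le\mathcal E+o(1).$$

Hence $\mathcal E\to\Phi_*$, and the infimum over affine codes of $\sup_S|z-y|+\Phi(y)-\Phi_*$ tends to zero along the whole family. The claim about $W$ follows from (9). Undoing the rescaling proves Theorem 2.2. ∎

## C The Range Criterion

### C.1 Proof of Theorem 2.3

An affine code with rows $w_n$ has $\beta_n\ge b(w_n)\ge0$, and

$$\Phi(y)=\sum_n\beta_n^2+\operatorname{tr}\big(Q(\Sigma+\mu K)\big)+\mathcal B(Q).\tag{22}$$

Since $\Sigma$ is positive definite and the $g_i$ span, a bound on $\Phi$ or $\Psi$ confines $Q$ to a compact set of positive definite matrices. In the variables $\log Q_{jj}$, the function $\Psi$ is strictly convex. So $Q_*$ exists and is unique. The least cost of a modular affine code is $\Psi(Q_*)$, attained with one suitably oriented neuron per source.

Let $\operatorname{mix}(y)$ be the sum of the squared distances from the rows $w_n$ to the union of the coordinate axes. We use a *rounding* step twice. Suppose $\Phi(y)$ is bounded and $\operatorname{mix}(y)\to0$. Move each row to its nearest axis, and raise its bias by the distance moved times the diameter of $S$. This gives modular affine codes $y'$ with $\sup_S|y-y'|\to0$ and $\Phi(y')-\Phi(y)\to0$.

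**Sufficiency.** The function

$$(g^\top Q^{-1}g)^{-1}=\min\{u^\top Qu:u\cdot g=1\}$$

is positive and concave in $Q$. Its power $-1/2$ is therefore convex, and so is $\mathcal B$. By (5), $-\nabla\mathcal B(Q_*)=F+\Sigma+\mu K$. Replace $\mathcal B$ in (22) by its tangent at $Q_*$, and use $F_{jj}=c_j^2$. This gives

$$\Phi(y)\ge\Psi(Q_*)+\sum_n\psi(w_n),\qquad\psi(w):=b(w)^2-w^\top Fw.\tag{23}$$

In case 1, $\psi$ is positive off the axes, and nonnegative on them by continuity. Thus $\Phi_*=\Psi(Q_*)$, and the codes of Theorem 2.2 satisfy $\sum_n\psi(w_n)\to0$.

By homogeneity and compactness, for each $\delta>0$ there is $C_\delta$ such that the squared distance from $w$ to the axes is at most $\delta|w|^2+C_\delta\psi(w)$. The sum $\sum_n|w_n|^2=\operatorname{tr}Q$ is bounded, so $\operatorname{mix}(y_\lambda)\to0$. Rounding shows that the family modularises. The rounded codes have cost tending to $\Psi(Q_*)$, so their Gram matrices tend to $Q_*$.

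**Necessity.** Suppose $\psi(w)<0$. To the best modular affine code, add the neuron $\sqrt t\,(w\cdot\bar s+b(w))$. By (22), the derivative of $\Phi$ at $t=0$ is $\psi(w)$. Hence $\Phi_*<\Psi(Q_*)$.

Suppose a subsequence of a near-optimal family approached modular codes, affine or not. Then so would the codes $y_\lambda$ of Theorem 2.2. For each $j$, fix two points of $S$ that differ only in source $j$. A modular neuron not assigned to $j$ takes the same value at both. So the sum of $w_{nj}^2$ over those neurons tends to zero. Summing over $j$ gives $\operatorname{mix}(y_\lambda)\to0$. Rounding then gives $\Phi_*\ge\Psi(Q_*)$, a contradiction. ∎

### C.2 Proof of Corollary 2.4

Given $w$, take $t_j=s_j-s_j^-$ if $w_j\ge0$, and $t_j=s_j^+-s_j$ otherwise. All corners belong to $S$, so $b(w)=\sum_j|w_j|\langle t_j\rangle$. Also $\langle t_j\rangle\ge c_j$, and $w_jw_l\Sigma_{jl}=|w_jw_l|\operatorname{Cov}(t_j,t_l)$. Hence

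$$\psi(w)\ge\sum_{j\ne l}|w_jw_l|\big(\langle t_jt_l\rangle-|\Gamma_{jl}|\big).$$

This is positive whenever $w$ has two nonzero entries, so Theorem 2.3 applies. ∎

## D Rigid and Random Generators

### D.1 Proof of Proposition 2.1

Let $\xi=Ex+\text{const}$ be a shallow chart, with $x=\varphi\circ\xi$ and $\varphi$ shallow. It suffices to show that $Ev_j=0$ for every $j$.

Take a point of $O$ lying on $H_i$ and $H_j$ and on no other crease. Label the four adjacent cells by $p,q\in\{0,1\}$, according to whether $\ell_i$ and $\ell_j$ are positive. On them,

$$J_{pq}=J_{00}+p\,v_ig_i^\top+q\,v_jg_j^\top.$$

Since $\xi$ is injective, $L_{pq}=(EJ_{pq})^{-1}$ exists. The images of the four cells are wedges that surround the image $\zeta$ of the point, in the same cyclic order. On these wedges $\nabla\varphi$ equals $T_{pq}=J_{pq}L_{pq}$.

Adjacent wedges have different gradients. Indeed, $E_0J_{pq}=I$ means that $J_{pq}$ is determined by its range, which is also the range of $T_{pq}$.

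For a shallow function, $\nabla\varphi(\zeta+t)+\nabla\varphi(\zeta-t)$ is the same for all small generic $t$, because this holds term by term. The four walls are therefore symmetric about $\zeta$. They form two hyperplanes, and opposite wedges are reflections of one another. Hence

$$T_{00}+T_{11}=T_{01}+T_{10}.$$

Multiplying by $E_0$ gives the same identity for the $L_{pq}$. Expanding the first identity with the help of the second leaves

$$v_ig_i^\top(L_{01}-L_{00})+v_jg_j^\top(L_{10}-L_{00})=0.$$

We have $L_{01}-L_{00}=-L_{00}Ev_jg_j^\top L_{01}$, and similarly for $L_{10}$. Therefore

$$(g_i\cdot L_{00}Ev_j)\,v_i\,g_j^\top L_{01}+(g_j\cdot L_{00}Ev_i)\,v_j\,g_i^\top L_{10}=0.$$

The same formulas show that $g_j^\top L_{01}$ and $g_i^\top L_{10}$ are nonzero multiples of $g_j^\top L_{00}$ and $g_i^\top L_{00}$. These rows are linearly independent, so both scalar coefficients vanish.

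Put $u=L_{00}Ev_j$. We have shown that $g_i\cdot u=0$. It follows that $EJ_{10}u=EJ_{00}u=Ev_j$, so $L_{10}Ev_j=u$ as well.

Thus the vector $(EJ)^{-1}Ev_j$ is unchanged as we move along the negative side of $H_j$ past a crossing. The set $H_j\cap O$ is convex, and generic points of each crossing lie on only two creases. So the vector is the same along all of $H_j\cap O$, and is orthogonal to the normal of every crease met there. Those normals span $\mathbb R^k$, so $u=0$ and $Ev_j=0$. ∎

### D.2 Proof of Theorem 3.1

**Linear access.** For $m\ge k$, the matrix $G^\dagger[\,I\ \ 0\,]V^\dagger$ almost surely decodes $s$, where $\dagger$ denotes the pseudoinverse. Hence (A) holds, and $\operatorname{tr}K\le\kappa^2\operatorname{tr}\big((G^\top G)^{-1}\big)\to0$ in probability.

**Rigidity.** Almost surely, any $k$ of the $g_i$ are independent and no three creases share a $(k-2)$-dimensional affine subspace. Let $O\subset S$ be an open ball slightly larger than the one containing the $o_i$. Each $H_j$ contains a segment in $O$ of a fixed length, centred at $o_j$.

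An independent crease separates the ends of such a segment with positive probability. By compactness, this probability is bounded below over all positions and directions of the segment. So the probability that fewer than $k$ creases cross $H_j$ inside $O$ is exponentially small in $m$. A union bound over $j$ and Proposition 2.1 give (B).

**The correction vanishes.** The function $\mathcal B$ is homogeneous of degree $-1/2$. Multiplying it by a constant $t>0$ therefore multiplies $Q_*$ by $t^{2/3}$ and leaves the gradient at the minimiser unchanged. To compute $\Gamma$, we may thus replace $\mathcal B$ by

$$\mathcal B_m(Q)=\frac1m\sum_i|v_i|\sqrt{g_i^\top Q^{-1}g_i},\qquad 1/\kappa\le|v_i|\le\kappa.$$

Write $Q=\operatorname{diag}(q)$. By the law of large numbers, with probability tending to one, $\Psi(I)$ is bounded by a constant and $\mathcal B_m(Q)\ge c\max_jq_j^{-1/2}$ for a constant $c>0$. Also $\Psi(Q)\ge\sum_jq_j\Sigma_{jj}$. The minimiser therefore lies in a fixed cube $[1/C,C]^k$.

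For $j\ne l$,

$$-\big(\nabla\mathcal B_m(Q)\big)_{jl}=\frac1{2mq_jq_l}\sum_i\frac{|v_i|\,g_{ij}g_{il}}{\sqrt{g_i^\top Q^{-1}g_i}}.$$

For fixed $q$ the summands are independent. They have mean zero, being odd in $g_{ij}$. On the cube, their sizes and their Lipschitz constants in $q$ are at most a constant times $|g_i|$. Chebyshev's inequality on a finite net shows that the expression tends to zero in probability, uniformly on the cube.

Hence $\Gamma_{jl}\to0$ for $j\ne l$, and $F\to F^{\rm lin}$ in probability. Part 1 now follows from Corollary 2.4, and part 2 from Theorem 2.3. ∎
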